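# Minimally Informative Likelihoods at Low Distortion: Continuous Alphabets for Smooth Sources Under Non-Even Power Losses

Claude

*Autonomous unpublished manuscript*

***Abstract*— The channel that achieves the rate distortion function, proposed by Yuan and Clarke as a minimally informative likelihood, is customarily written as a conditional density. Yet under squared error a bounded real source has a finite optimal output alphabet at every positive distortion. We show that, among the losses $|\theta-x|^r$ on $\mathbb R^d$, such behavior is special to even integers $r$.**

**Let $r>0$ not be an even integer. Suppose the source has a finite $r$th moment and a density that is positive and Hölder smooth of order greater than $d+r$ on an open set of probability one. As the distortion tends to zero, all but a vanishing part of the optimal output law has a positive continuous density, whether or not the Shannon lower bound is tight. For $r<2$, the singular part eventually leaves every compact subset of that open set, and the output density converges there uniformly to the source density. The order $d+r$ cannot be lowered.**

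**If the source density is also bounded and has bounded support, then at each sufficiently small distortion the excess rate from using only $M$ output letters has exact order $M^{-2-2r/d}$.**

***Index Terms*— Likelihood selection, obstacle problem, rate distortion, reproduction alphabet.**

## I. Introduction

Let $\Theta$ be a source in $\mathbb R^d$ with distribution $W$, and let $L(\theta-x)$ be the loss from representing $\theta$ by $x$. The rate distortion function is

$$R(l)=\inf\{I(\Theta;X): E\,L(\Theta-X)\le l\}. \tag{1.1}$$

Yuan and Clarke [17] regard $W$ as a prior and call a minimizing channel a minimally informative likelihood (MIL). They write it as

$$p^*_\lambda(x\mid\theta)=\frac{m^*_\lambda(x)e^{-\lambda L(\theta-x)}}{\int m^*_\lambda(y)e^{-\lambda L(\theta-y)}\,dy},$$

where $m^*_\lambda$ is the marginal density of $X$ and $\lambda$ increases as $l$ decreases. Their Theorem 3.1 asserts that $m^*_\lambda$ converges pointwise to the source density as $\lambda\to\infty$.

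Both the formula and the theorem presuppose that $X$ has a density. This matters in data analysis, since a model for a continuous measurement should not rule out almost every value. In data compression, the corresponding question is whether a finite reproduction alphabet suffices.

Most of what is known points toward discreteness. Under squared error on the line, Fix [10] showed that a bounded source has a finite optimal alphabet. Rose [14] showed that the alphabet is discrete whenever the Shannon lower bound is not tight. Jung, Kim, Matějka, and Sims [11] obtained related results for other analytic losses, and a recent paper [18] proves the analog of Rose's theorem for a Cauchy fidelity criterion. These arguments rest on analyticity of the loss.

In the other direction, continuous outputs are known in explicitly solvable problems. One case is that of a tight Shannon lower bound, when $W$ is the convolution of the output law with a density proportional to $e^{-\lambda L}$; see [3]. This never happens for a bounded source. Another is absolute error on the line, where the optimality conditions reduce to an ordinary differential equation; see Tan and Yao [16]. To our knowledge, the nature of the solution has not been determined even for a uniform or normal source under $|\theta-x|^{3/2}$ or $|\theta-x|^3$. Asymptotic tightness of the Shannon lower bound [13] does not decide it, because that holds for squared error too.

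We prove four results. Informally, let $L(z)=|z|^r$ with $r$ not an even integer. Let the source have a finite $r$th moment and, on an open set $U$, a positive density with more than $d+r$ derivatives.

First, at low distortion the optimal output has a continuous component whose mass is asymptotically at least $W(U)$. Second, for $r<2$ the output is eventually absolutely continuous on each compact subset of $U$, and the limit asserted in [17] holds there uniformly. Third, for every smoothness order below $d+r$ there is a source of that smoothness whose MIL is singular at all distortions. Fourth, for a bounded density with bounded support, $M$ output letters cost an excess rate of order exactly $M^{-2-2r/d}$ at each small distortion.

On the line, the first, third, and fourth results hold for every positive homogeneous loss that is not a polynomial. The second holds for such losses when $r\le2$. In particular, an arbitrarily small asymmetry in squared error destroys the discreteness found by Fix and Rose.

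The proofs treat the optimality conditions as a nonlinear, nonlocal obstacle problem of order $2(d+r)$. No maximum principle is available at this order. We use an energy iteration of De Giorgi's type, in the spirit of the methods of Bernis [4] and of [1] for local equations. The additional work is to control the nonlocal and nonlinear terms well enough that the slack in the optimality condition vanishes exactly.

Section II gives the optimality conditions and identifies the relevant property of the loss. Section III proves the first two results, and Section IV the last two. Section V discusses consequences and limitations.

## II. The Optimality Conditions

Throughout, $L$ is positive and infinitely differentiable on $\mathbb R^d\setminus\{0\}$, and $L(tz)=t^rL(z)$ for $t\ge0$, where $r>0$. The source has a finite $r$th moment. Put

$$a=d+r,\qquad \sigma=\lambda^{-1/r},\qquad k=\frac{e^{-L}}{\int e^{-L}},\qquad k_\sigma(z)=\sigma^{-d}k(z/\sigma).$$

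A tilde denotes reflection, so $\tilde k(z)=k(-z)$, and a hat denotes the Fourier transform. Open balls are written $B(x,R)$, with $B_R=B(0,R)$. We write $H^s$ for Sobolev spaces, $C^\beta$ for Hölder spaces, and $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$.

For a probability measure $m$, define

$$Z=k_\sigma*m,\qquad \psi(d\theta)=\frac{W(d\theta)}{Z(\theta)},\qquad g=1-\tilde k_\sigma*\psi. \tag{2.1}$$

We call $m$ a *solution at* $\lambda$ if

$$g\ge0\ \text{ everywhere},\qquad g=0\quad m\text{-a.e.} \tag{2.2}$$

Let $\bar l=\inf_xE\,L(\Theta-x)$. We use the following result of Csiszár [8]; see also [12, Secs. I and II]. For $0<l<\bar l$, the infimum in (1.1) is attained. Every minimizer has distortion $l$ and the form

$$P^*(dx\mid\theta)=\frac{k_\sigma(\theta-x)\,m(dx)}{Z(\theta)}. \tag{2.3}$$

Here $m$, the law of $X$, is a solution at $\lambda$, and $-\lambda$ is the slope of a supporting line of $R$ at $l$.

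If $W$ is not discrete, lower semicontinuity of mutual information gives $R(l)\to\infty$ as $l\to0$. Hence $\lambda\ge R(l)/\bar l\to\infty$. Our results hold for every choice of solution, so uniqueness is not needed. By (2.3), each $P^*(\cdot\mid\theta)$ has a positive continuous density wherever $m$ does.

*Lemma 2.1:* There is a constant $C$, depending only on $L$, such that every solution satisfies

$$\psi(B(x,\sigma))\le C\sigma^d,\qquad m(B(x,\sigma))\le 2W(B(x,C\sigma)) \tag{2.4}$$

for all $x$. The function $g$ is continuous, and $m\to W$ weakly as $\lambda\to\infty$.

*Proof:* The first bound follows from $g\ge0$, since $k_\sigma\ge c\sigma^{-d}$ on $B_\sigma$. Together with the rapid decay of $k$, it gives continuity of $g$.

The measure $m(dx)k_\sigma(\theta-x)\psi(d\theta)$ is a joint law for $(X,\Theta)$ with marginals $m$ and $W$. By the first bound,

$$P(|\Theta-X|>R\sigma\mid X=x)=\int_{|\theta-x|>R\sigma}k_\sigma(\theta-x)\,\psi(d\theta)$$

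tends to zero as $R\to\infty$, uniformly in $x$ and $\lambda$. This gives the weak convergence. Choosing $R$ to make this probability at most $1/2$ gives the second bound. □

For comparison, we record the classical argument of [10], [11], [14].

*Proposition 2.1:* If $L$ is a polynomial and $W$ has bounded support, every solution is supported on a compact Lebesgue null set. This set is finite when $d=1$.

*Proof:* The measure $\psi$ is finite and compactly supported. So $g$ is real analytic and tends to $1$ at infinity. Its zero set contains the support of $m$. □

Away from the origin, the distributional Fourier transform $\hat L$ is a smooth function, homogeneous of degree $-a$. We call $L$ *elliptic* if $\hat L(\xi)\ne0$ for all $\xi\ne0$. For the Euclidean loss $|z|^r$,

$$\hat L(\xi)=\frac{2^{a}\pi^{d/2}\,\Gamma(a/2)}{\Gamma(-r/2)}\,|\xi|^{-a},\qquad\xi\ne0.$$

Thus $|z|^r$ is elliptic exactly when $r$ is not an even integer. When $d=1$, every loss under consideration has the form $\alpha_1z_+^r+\alpha_2z_-^r$ with $\alpha_1,\alpha_2>0$, and

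$$|\hat L(\xi)|^2=\Gamma(r+1)^2\,(\alpha_1^2+\alpha_2^2-2\alpha_1\alpha_2\cos\pi r)\,|\xi|^{-2a}.$$

So on the line $L$ is elliptic exactly when it is not a polynomial.

Ellipticity allows convolution with $k$ to be inverted locally. Let $S^b$ be the class of smooth functions $p$ with $|\partial^\alpha p(\xi)|\le C_\alpha\langle\xi\rangle^{b-|\alpha|}$ for every $\alpha$. We use two standard facts about a distribution $P$ with $\hat P\in S^b$; see [15, Ch. VI, Secs. 4 and 5].

(F1) Off the origin, $P$ is smooth, and it decreases rapidly at infinity with all its derivatives. If $b>-d$, then $|\partial^\alpha P(z)|\le C_\alpha|z|^{-d-b-|\alpha|}$.

(F2) Convolution with $P$ is bounded from $H^s$ to $H^{s-b}$. It is bounded from $C^\beta$ to $C^{\beta-b}$ when $\beta$ and $\beta-b$ are positive nonintegers.

*Lemma 2.2:* Let $L$ be elliptic.

i) We have $\hat k\in S^{-a}$ and $\widehat{Lk}\in S^{-a}$. Also, $|\hat k(\xi)|\ge c|\xi|^{-a}$ for large $|\xi|$.

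ii) For each $\delta>0$ there are a real distribution $A$, supported in $B_\delta$, and a Schwartz function $s$ such that $\hat A\in S^a$ and

$$\mu=A*(k*\mu)+s*\mu \tag{2.5}$$

for every signed measure $\mu$ of polynomial growth. Moreover,

$$\|u\|_{H^a}\le C\big(\|\tilde A*u\|_2+\|u\|_2\big). \tag{2.6}$$

iii) If $\hat P\in S^a$ and $\eta\in C_c^\infty$, then

$$\|P*(\eta u)-\eta\,(P*u)\|_2\le C\,\|u\|_{H^{a-1}}\int|\xi|\langle\xi\rangle^{a-1}|\hat\eta(\xi)|\,d\xi. \tag{2.7}$$

*Proof:*

i) Suppose $f$ is smooth off the origin and decreases rapidly with all its derivatives. Suppose also that $|\partial^\alpha f(z)|\le C_\alpha|z|^{b-|\alpha|}$ near the origin, where $b>0$. A dyadic decomposition gives

$$\hat f(\xi)=\sum_{j\ge0}2^{-j(d+b)}\phi_j(2^{-j}\xi)$$

with the $\phi_j$ bounded in the Schwartz class. Hence $\hat f\in S^{-d-b}$.

Let $\chi\in C_c^\infty$ equal one near the origin. The observation applies to $Lk$ and $\chi L$ with $b=r$, and to $e^{-L}-\chi(1-L)$ with $b=2r$. Since $(1-\chi)L\in S^r$, its transform decreases rapidly by (F1). It follows that $\hat k\in S^{-a}$ and

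$$\hat k(\xi)=-k(0)\hat L(\xi)+O(|\xi|^{-a-r}).$$

ii) Let $\chi_1\in C_c^\infty$ be real, even, and equal to one on a large ball containing the zeros of $\hat k$. Then $(1-\chi_1)/\hat k\in S^a$. Multiply its inverse transform by a cutoff that is supported in $B_\delta$ and equals one near the origin, and call the result $A$. By (F1), this changes the transform by a Schwartz function. So $1-\hat A\hat k$ is a Schwartz function, which gives (2.5). Also $|\hat A(\xi)|\ge c|\xi|^a$ for large $|\xi|$, which gives (2.6).

iii) Since $a>1$, the mean value theorem gives

$$|\hat P(\xi)-\hat P(\xi')|\le C|\xi-\xi'|\langle\xi-\xi'\rangle^{a-1}\langle\xi'\rangle^{a-1}.$$

Now apply Plancherel's theorem and Young's inequality. □

## III. Existence and Convergence of the Density

We say that $W$ is *smooth on* a nonempty open set $U$ if its restriction to $U$ has a positive density $w$ that is locally in $C^\beta$ for some $\beta>d+r$. Outside $U$ the source is arbitrary, subject to the moment condition. Decreasing $\beta$ if necessary, we assume that $\beta$ and $\beta-a$ are not integers.

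For a solution $m_\lambda$ at $\lambda$, let $\Omega_\lambda$ be the largest open set on which $m_\lambda$ has a positive continuous density.

*Theorem 3.1:* Let $L$ be elliptic and let $W$ be smooth on $U$. Then, for any choice of solutions,

$$\liminf_{\lambda\to\infty}m_\lambda(\Omega_\lambda\cap U)\ge W(U).$$

In particular, for all sufficiently small $l$ the support of every MIL contains a ball. If $W(U)=1$, the mass of the singular part of $m_\lambda$ tends to zero.

*Theorem 3.2:* Let $L$ be elliptic, let $W$ be smooth on $U$, and suppose that $\hat k$ has no zeros in $\mathbb R^d$. Let $F\subset U$ be compact. Then, as $\lambda\to\infty$, we have the following.

i) Eventually $F\subset\Omega_\lambda$, and the density of $m_\lambda$ converges to $w$ uniformly on $F$.

ii) The total variation distance between $P^*(dx\mid\theta)$ and $k_\sigma(\theta-x)\,dx$ tends to zero uniformly in $\theta\in F$.

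iii) If $W(U)=1$, then $m_\lambda\to W$ in total variation.

*Remark:* For $0<r\le2$, the function $e^{-|z|^r}$ is a scale mixture of Gaussian functions, so its transform is positive. Hence Theorem 3.2 covers $|z|^r$ for $0<r<2$ in every dimension. On the line it covers all nonpolynomial losses $\alpha_1z_+^r+\alpha_2z_-^r$ with $r\le2$, because the real part of $\hat k$ is then a sum of two positive transforms.

Theorem 3.1 and Proposition 2.1 together give a dichotomy.

*Corollary 3.1:* Let $W$ have bounded support and be smooth on some open set. Under $|z|^r$, the MIL is singular for every $l\in(0,\bar l)$ if and only if $r$ is an even integer. For $d=1$ and any loss of Section II, the optimal alphabet is finite for every such $l$ if and only if the loss is a polynomial.

Both theorems rest on the next lemma, which shows that a small slack $g$ must vanish. In the application, $v$ will be $1-w/Z$. Fix $A$ and $s$ from Lemma 2.2 with $\delta=1/2$. Since $a>d/2$, functions in $H^a$ are continuous.

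*Lemma 3.1:* Given $0<\rho\le1/2$ and $\kappa>0$, there are $\epsilon_0>0$ and $C_0$ for which the following holds whenever $\epsilon\le\epsilon_0$.

Let $g\in H^a$ be nonnegative and supported in $B_4$. Let $m$ be a locally finite measure with $g=0$ $m$-a.e. Let $v,h,w$ be functions on $B_2$ with $|v|\le1/2$, and let $t$ be continuous on $B_1$. Assume that

$$v=\tilde A*g+h\ \text{ on }B_2,\qquad m=A*\frac{w}{1-v}+t\ \text{ on }B_1, \tag{3.1}$$

that $f:=A*1+t\ge2\kappa$ on $B_{2\rho}$, and that

$$\|g\|_{H^a}+\|h\|_{C^\beta(B_2)}+\|w-1\|_{C^\beta(B_2)}\le\epsilon.$$

Then $g=0$ on $B_\rho$, and on $B_\rho$ the measure $m$ has a continuous density within $C_0\sqrt\epsilon$ of $f$.

*Proof:* Constants may depend on $A,\beta,\rho,\kappa$, but not on $\epsilon$ or on the indices $i,j$.

*Step 1: Cutoffs.* Put $R_i=\rho(1+2^{-i})$. Choose $\chi_i\in C_c^\infty(B_{R_i})$ with $0\le\chi_i\le1$, with $\chi_i=1$ on $B_{R_{i+1}}$, and with $|\partial^\alpha\chi_i|\le C_\alpha2^{i|\alpha|}$. For $j\ge1$ let $\eta_j=\chi_{4j}$ and $\zeta_j=\chi_{4j+2}$. Define

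$$u_0=g,\qquad u_j=\eta_j^2g=\eta_j^2u_{j-1},\qquad N_j=\|u_j\|_{H^a}+\|u_j\|_1^{1/2}.$$

Then $N_0\le C\sqrt\epsilon$. We shall show that $N_j\to0$.

*Step 2: The influence of the discarded parts of $g$.* Let $y_i=\tilde A*(u_{i-1}-u_i)$. On $B_2$,

$$v=\tilde A*u_j+h_j+e_j,\qquad h_j=h+\sum_{i=1}^j\zeta_iy_i,\qquad e_j=\sum_{i=1}^j(1-\zeta_i)y_i.$$

Since $u_{i-1}-u_i=(1-\eta_i^2)u_{i-1}$, (F2) gives $\|y_i\|_2\le C^iN_{i-1}$. The support of $u_{i-1}-u_i$ is at distance at least $\rho2^{-4i-2}$ from that of $\zeta_i$. So (F1) gives $\|\zeta_iy_i\|_{C^\beta}\le C^iN_{i-1}$.

Let $V_j=B_{R_{4j+4}}$. For $i\le j$, the support of $1-\zeta_i$ is at distance at least $\rho2^{-4i-4}$ from $V_j$. Using (F1) again, we find a constant $C_1$ such that, with

$$\tau_j=\epsilon+\sum_{i=1}^jC_1^iN_{i-1},$$

we have

$$\|h_j\|_{C^\beta(B_2)}\le\tau_j,\qquad \sup_{V_j}|A*(b\,e_j)|\le\|b\|_\infty\tau_j \tag{3.2}$$

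for every bounded measurable $b$.

Suppose that $\tau_j\le\tau_*$, where $\tau_*\le1/2$ is a small constant. On $B_2$,

$$\frac w{1-v}=\frac w{1-h_j}+b_j\,(\tilde A*u_j+e_j),\qquad b_j=\frac{w}{(1-v)(1-h_j)}\in[2/9,6].$$

Set $b_j=0$ outside $B_2$. Substitution in (3.1) gives

$$m=f_j+A*\big(b_j(\tilde A*u_j)\big)\quad\text{on }V_j, \tag{3.3}$$

where

$$f_j=A*\frac w{1-h_j}+t+A*(b_je_j).$$

For small $\tau_*$, the function $w/(1-h_j)$ is within $C\tau_j$ of $1$ in $C^\beta(B_2)$. Since $\beta>a$ and $A$ is supported in $B_{1/2}$, (F2) and (3.2) yield

$$\sup_{V_j}|f_j-f|\le C\tau_j. \tag{3.4}$$

Fix $\tau_*$ small enough that this implies $f_j\ge\kappa$ on $V_j$.

*Step 3: The energy inequality.* Continue to assume $\tau_j\le\tau_*$. The function $u_{j+1}$ is nonnegative, is compactly supported in $V_j$, and vanishes $m$-a.e. Its mollifications converge both uniformly and in $H^a$, so we may test (3.3) against it. This gives

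$$\kappa\|u_{j+1}\|_1+\int b_j\,(\tilde A*u_{j+1})(\tilde A*u_j)\le0.$$

By (2.7),

$$\tilde A*u_{j+1}=\eta_{j+1}^2(\tilde A*u_j)+E_j,\qquad\|E_j\|_2\le C^{j+1}\|u_j\|_{H^{a-1}}. \tag{3.5}$$

Therefore

$$\kappa\|u_{j+1}\|_1+\tfrac29\|\eta_{j+1}(\tilde A*u_j)\|_2^2\le C^{j+1}\|u_j\|_{H^{a-1}}\|u_j\|_{H^a}.$$

Combining this with (3.5), (2.6), and $\|u_{j+1}\|_2\le\|u_j\|_2$, we obtain

$$N_{j+1}^2\le C^{j+1}\|u_j\|_{H^{a-1}}\|u_j\|_{H^a}. \tag{3.6}$$

*Step 4: Iteration.* Split the frequencies at $T\ge1$, as in the proof of Nash's inequality. This gives

$$\|u_j\|^2_{H^{a-1}}\le CT^{2a+d-2}\|u_j\|_1^2+T^{-2}\|u_j\|^2_{H^a}\le CT^{-2}N_j^2\,(T^{2a+d}N_j^2+1).$$

Put $\gamma=1/(2a+d)$. If $0<N_j\le1$, take $T=N_j^{-2\gamma}$. Then (3.6) shows that

$$N_{j+1}\le C_2^{j+1}N_j^{1+\gamma}\qquad\text{whenever }N_j\le1\text{ and }\tau_j\le\tau_*. \tag{3.7}$$

This is trivial when $N_j=0$.

Choose $q\in(0,1)$ with $C_1q\le1/2$ and $C_2q^\gamma\le1$. Then choose $\epsilon_0$ small enough that

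$$N_0\le1,\qquad C_2N_0^\gamma\le q,\qquad\epsilon+2C_1N_0\le\tau_*.$$

If $N_i\le N_0q^i$ for all $i\le j$, then $\tau_j\le\epsilon+2C_1N_0$, and (3.7) gives $N_{j+1}\le N_0q^{j+1}$. By induction, $N_j\to0$ and $\tau_j\le C\sqrt\epsilon$ for all $j$. Since $u_j=g$ on $B_\rho$, we conclude that $g=0$ there.

By (3.1) and (F1), $v$ is now locally $C^\beta$ in $B_\rho$, and so is $w/(1-v)$. The latter function is bounded on $B_2$. Hence (F1) and (F2) show that $m$ has a continuous density in $B_\rho$. Finally, the last term of (3.3) tends to zero as a distribution. So (3.4) places this density within $C_0\sqrt\epsilon$ of $f$. □

To apply the lemma we magnify the problem by the factor $1/\sigma$. Let $\lambda_n\to\infty$, and let the points $\theta_n$ lie in a fixed compact subset of $U$. Define

$$m_n(E)=\frac{m_{\lambda_n}(\theta_n+\sigma_nE)}{\sigma_n^dw(\theta_n)},\qquad w_n(z)=\frac{w(\theta_n+\sigma_nz)}{w(\theta_n)},\qquad\psi_n(E)=\frac{\psi_{\lambda_n}(\theta_n+\sigma_nE)}{\sigma_n^d},$$

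and put $Z_n=k*m_n$ and $g_n=1-\tilde k*\psi_n$. Then $g_n\ge0$ and $g_n=0$ $m_n$-a.e. On each fixed ball, $\psi_n$ eventually has density $w_n/Z_n$, and $w_n\to1$ in $C^\beta$.

*Lemma 3.2:* Let $L$ be elliptic and let $W$ be smooth on $U$.

i) Along a subsequence, $m_n\to m_\infty$ vaguely and $Z_n\to Z_\infty=k*m_\infty>0$ locally uniformly. We have $\sup_zm_\infty(B(z,1))<\infty$. The function $g_\infty=1-\tilde k*(1/Z_\infty)$ is nonnegative and vanishes $m_\infty$-a.e.

ii) Suppose $Z_\infty\equiv1$. Then $m_\infty$ has a continuous density $f$. Each point where $f>0$ has a neighborhood on which, along the subsequence, the $m_n$ eventually have continuous densities converging uniformly to $f$.

*Proof:*

i) By (2.4), $\psi_n(B(z,1))\le C$ for all $z$, and $m_n(B(z,1))\le C$ for $|z|\le c/\sigma_n$. The total mass of $m_n$ is at most $C\sigma_n^{-d}$. Hence $m_n(B_R)\le CR^d$ for all $R\ge1$.

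Take a vaguely convergent subsequence. Along it, convolutions with continuous, rapidly decreasing kernels converge locally uniformly. If $m_\infty$ were zero, $w_n/Z_n$ would tend to infinity uniformly on $B_1$, contrary to the bound on $\psi_n$. So $Z_\infty>0$, and the densities of the $\psi_n$ converge locally uniformly to $1/Z_\infty$. The bound on $\psi_n$ then gives $g_n\to g_\infty$ locally uniformly, and (2.2) passes to the limit.

ii) By (2.5), $m_\infty$ has the continuous density $f=A*1+s*m_\infty$. After a translation we may assume that the point in question is the origin. Choose $\rho\le1/2$ and $\kappa>0$ so that $f\ge3\kappa$ on $B_{2\rho}$.

Let $v_n$ be Lebesgue measure minus $\psi_n$. Its variation on unit balls is uniformly bounded, and its density $1-w_n/Z_n$ tends to zero locally uniformly. We have $g_n=\tilde k*v_n$. Formula (2.5) and its reflection give

$$v_n=\tilde A*g_n+\tilde s*v_n,\qquad m_n=A*Z_n+s*m_n.$$

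Here $Z_n=w_n/(1-v_n)$ on $B_2$. Also $\tilde s*v_n\to0$ in $C^\beta(B_2)$, and $A*1+s*m_n\to f$ uniformly on $B_1$.

Take a nonnegative $\chi\in C_c^\infty(B_4)$ equal to one on $B_3$. Replacing $g_n$ by $\chi g_n$ does not change $\tilde A*g_n$ on $B_2$. We claim that $\chi g_n\to0$ in $H^a$. The restriction of $v_n$ to $B_5$ tends to zero in $L^2$, so its convolution with $\tilde k$ tends to zero in $H^a$. The rest of $v_n$ contributes a function that tends to zero on $B_4$ with all its derivatives, because $k$ is smooth off the origin.

Thus Lemma 3.1 applies for large $n$, with $\epsilon=\epsilon_n\to0$. □

*Proof of Theorem 3.1:* Let $F\subset U$ be compact and let $F'\subset U$ be a compact neighborhood of $F$. Take a continuous $\phi\ge0$, compactly supported in $U$ and equal to one near $F'$.

*Step 1:* We show that

$$J_\lambda:=\int\phi\,\frac{(w-Z)^2}{Z}=\int\phi w\,d\psi-2\int\phi w+\int\phi Z\longrightarrow0. \tag{3.8}$$

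Integrating the inequality $g\ge0$ against $\phi w$ gives $\int k_\sigma*(\phi w)\,d\psi\le\int\phi w$. Moreover, $k_\sigma*(\phi w)\to\phi w$ uniformly, and $\psi(\operatorname{supp}\phi)$ stays bounded by (2.4). So $\int\phi w\,d\psi\le\int\phi w+o(1)$. By Lemma 2.1, $\int\phi Z\to\int\phi w$. This proves (3.8).

*Step 2:* The nonnegative function $\tilde k_\sigma*[\phi(w-Z)^2/Z]$ has integral $J_\lambda$. So every sequence $\lambda_n\to\infty$ has a subsequence along which this function tends to zero at almost every $x\in F'$. Fix such an $x$ and magnify about $\theta_n=x$. By Fatou's lemma, every limit in Lemma 3.2 has $Z_\infty\equiv1$.

Consider one such limit, with density $f$, and let $\epsilon>0$. By Lemma 3.2 ii), $m_n$ eventually has a positive continuous density near the compact set $\bar B_1\cap\{f\ge\epsilon\}$. By vague convergence,

$$\limsup_n m_n(\bar B_1\cap\{f\le\epsilon\})\le\epsilon|B_1|.$$

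As $\epsilon$ and the limit were arbitrary,

$$G_n(x):=\sigma_n^{-d}\,m_{\lambda_n}\big(B(x,\sigma_n)\setminus\Omega_{\lambda_n}\big)\longrightarrow0.$$

By (2.4), the $G_n$ are uniformly bounded on $F'$. Fubini's theorem and dominated convergence now give, for large $n$,

$$|B_1|\,m_{\lambda_n}(F\setminus\Omega_{\lambda_n})\le\int_{F'}G_n\longrightarrow0.$$

Hence $m_\lambda(F\setminus\Omega_\lambda)\to0$. Since $m_\lambda\to W$ weakly, $\liminf m_\lambda(\Omega_\lambda\cap U)$ is at least the $W$-measure of the interior of $F$. Let $F$ exhaust $U$. □

*Proof of Theorem 3.2:*

*Step 1:* We show that every limit in Lemma 3.2 i) is Lebesgue measure. In this step we drop the subscript $\infty$.

The function $Z$ is bounded above. By Jensen's inequality, $\tilde k*k*m\ge1/(\tilde k*(1/Z))\ge1$. Since $m$ is uniformly bounded on unit balls, every ball of some fixed large radius has $m$-measure at least a positive constant. So $Z$ is also bounded away from zero. Thus $v=1-1/Z$ is bounded, $g=\tilde k*v$, and $Z-1=Zv$.

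Define $P$ by $\hat P(\xi)=1/\hat k(-\xi)$. Because $\hat k$ has no zeros, $\hat P\in S^a$. Take $\chi\in C_c^\infty(B_{3/2})$ with $0\le\chi\le1$ and $\chi=1$ on $B_1$. For $R\ge1$ put

$$\chi_R=\chi(\cdot/R),\qquad u=\chi_Rg,\qquad v'=v\,1_{B_{2R}},\qquad v''=v-v'.$$

The rapid decay of $P$ and of the derivatives of $k$ implies, for every $N$,

$$\|\chi_R(\tilde k*v'')\|_{H^a}=O(R^{-N}),\qquad\int_{|\theta|\ge2R}|P*u|=O(R^{-N}). \tag{3.9}$$

In particular, $u\in H^a$ and $P*u\in L^1\cap L^2$. Since $u=\tilde k*(P*u)$, Fubini's theorem gives

$$\int(P*u)\,Zv=\int(P*u)(Z-1)=\int u\,dm-\int u\le0. \tag{3.10}$$

By (2.7),

$$\big\|P*\big(\chi_R(\tilde k*v')\big)-\chi_Rv\big\|_2\le CR^{-1}\|v'\|_2. \tag{3.11}$$

Let $\mathcal E(R)=\int_{B_R}v^2$. From (3.9)–(3.11) and the two-sided bound on $Z$,

$$\mathcal E(R)\le C\int\chi_RZv^2\le CR^{-1}\big(\mathcal E(2R)+1\big).$$

Start from $\mathcal E(R)=O(R^d)$ and apply this inequality $d+1$ times. The result is $\mathcal E(R)=O(1/R)$, so $v=0$ and $Z\equiv1$. Since $1/\hat k$ is a multiplier on tempered distributions, $k*m=1$ implies that $m$ is Lebesgue measure.

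*Step 2:* Take any $\lambda_n\to\infty$ and $\theta_n\in F$. By Step 1, Lemma 3.2 ii) applies with $f\equiv1$. Along a subsequence, therefore, $\theta_n\in\Omega_{\lambda_n}$. Moreover, the density of $m_{\lambda_n}$ at $\theta_n$ and the value $Z_{\lambda_n}(\theta_n)$ are both $w(\theta_n)(1+o(1))$. As the sequences were arbitrary, this proves i) and shows that $Z\to w$ uniformly on $F$.

Apply i) to a compact neighborhood of $F$. By (2.3), the ratio of the density of $P^*(\cdot\mid\theta)$ to $k_\sigma(\theta-\cdot)$ tends to one uniformly for $\theta\in F$ and $|x-\theta|\le\sqrt\sigma$. This region has $k_\sigma(\theta-\cdot)$-probability tending to one, so ii) follows. Part iii) follows from i) by taking $W(F)$ close to one. □

## IV. Rough Sources and Finite Alphabets

We first show that the order of smoothness assumed in Section III is the right one.

*Theorem 4.1:* Let $L$ be elliptic and let $0<\beta<d+r$. There is an everywhere positive density $w\in C^\beta(\mathbb R^d)$, with all moments finite, for which every solution at every $\lambda>0$ has a Lebesgue null support.

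*Proof:* Increase $\beta$ slightly, if necessary, so that $\beta$ and $a+\beta$ are not integers and $\beta<a$ still holds. The Weierstrass function

$$h(\theta)=\sum_{j\ge0}2^{-j\beta}\cos(2^j\theta_1)$$

belongs to $C^\beta$. Take $w=c_0e^{-|\theta|^2}(c_1+h)$, where $c_1>\sup|h|$ and $c_0$ normalizes. Fix $\lambda$ and a solution $m$, with support $\mathcal S$.

*Step 1:* We use a pointwise expansion of the kind introduced by Calderón and Zygmund [6]. Let $\mu$ be a signed measure of polynomial growth. Suppose that $|\mu|(B(x_0,\rho))\le C\rho^{d+b}$ for $\rho\le1$, where $b\ge0$. We claim that there is a polynomial $Q$ with

$$k_\sigma*\mu(x)=Q(x)+O\big(\rho^{a+b}\log(1/\rho)\big),\qquad\rho=|x-x_0|\to0. \tag{4.1}$$

The same holds for $\tilde k_\sigma$.

To see this, take $x_0=0$. The part of $\mu$ outside $B_1$ contributes a smooth function near the origin, so we may discard it. We may then replace $k_\sigma$ by $k_0=k_\sigma-k_\sigma(0)$, which satisfies $|\partial^\alpha k_0(z)|\le C_\alpha|z|^{r-|\alpha|}$ on $B_2$.

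Let $n$ be the largest integer less than $a+b$. Define $Q$ by integrating against $\mu(dy)$ the degree-$n$ Taylor polynomial of $x\mapsto k_0(x-y)$ at zero. These integrals converge because $n<a+b$. The region $|y|\le2\rho$ contributes $O(\rho^{a+b})$ both to the convolution and to $Q(x)$. The remaining region contributes to their difference at most

$$C\rho^{n+1}\int_{2\rho<|y|<1}|y|^{r-n-1}\,|\mu|(dy)=O\big(\rho^{a+b}\log(1/\rho)\big).$$

This proves (4.1).

*Step 2:* Suppose that $\mathcal S$ has positive Lebesgue measure. By the differentiation theorem for measures, $\mathcal S$ has a density point $x_0$ at which $m(B(x_0,\rho))\le C\rho^d$. Fix $b\in(\beta,a)$. By (4.1) applied to $m$, we have $Z=Q+O(|\theta-x_0|^b)$ for a polynomial $Q$ with $Q(x_0)>0$.

Choose $q\in C_c^\infty$ equal to $c_0e^{-|\theta|^2}/Q$ near $x_0$. Then $\mu=\psi-(c_1+h)q$ has density $O(|\theta-x_0|^b)$ near $x_0$. Let $G=\tilde k_\sigma*(hq)$, which lies in $C^{a+\beta}$ by (F2). Applying (4.1) to $\mu$, we obtain a polynomial $Q_1$ with

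$$g=Q_1-G+o(|x-x_0|^{a+\beta}).$$

Since $g$ vanishes on $\mathcal S$, the function $H=G-Q_1$ is $o(|x-x_0|^{a+\beta})$ on $\mathcal S$.

The sets $(\mathcal S-x_0)/\rho$ become dense in every ball as $\rho\to0$. It follows that the Taylor polynomial of $H$ at $x_0$ of degree $\lfloor a+\beta\rfloor$ is zero. Otherwise, rescaling would show that its lowest nonzero homogeneous term vanishes identically.

The functions $\rho^{-a-\beta}H(x_0+\rho z)$, $0<\rho\le1$, are therefore uniformly Lipschitz on each ball and have a common polynomial bound in $z$. They tend to zero on sets that become dense, so they tend to zero locally uniformly.

*Step 3:* Let $\mathbf e$ be the first coordinate vector. Take a Schwartz function $\varphi$ with $\hat\varphi$ supported in $B(\mathbf e,1/4)$ and $\hat\varphi(\mathbf e)=1$, and let $\varphi_j=2^{jd}\varphi(2^j\cdot)$. Convolution with $\varphi_j$ annihilates polynomials. So Step 2 and dominated convergence give

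$$\varphi_j*G(x_0)=\varphi_j*H(x_0)=o(2^{-j(a+\beta)}). \tag{4.2}$$

On the other hand, the transform of $\varphi_j*G$ is

$$\hat\varphi(2^{-j}\xi)\,\hat k_\sigma(-\xi)\cdot\frac12\sum_{i\ge0}2^{-i\beta}\big[\hat q(\xi-2^i\mathbf e)+\hat q(\xi+2^i\mathbf e)\big].$$

The terms other than $\hat q(\xi-2^j\mathbf e)$ together contribute $O(2^{-jN})$ for every $N$. The gradient of $\hat\varphi(2^{-j}\xi)\hat k_\sigma(-\xi)$ is $O(2^{-j(a+1)})$. Hence

$$|\varphi_j*G(x_0)|=\tfrac12\,2^{-j\beta}\,|\hat k_\sigma(-2^j\mathbf e)|\,q(x_0)+O(2^{-j(a+\beta+1)}).$$

Since $q(x_0)>0$, Lemma 2.2 i) shows that this contradicts (4.2). □

Next we measure what is lost by insisting on a finite alphabet. Let $R_M(l)$ be the infimum in (1.1) over outputs taking at most $M$ values, with the values freely chosen. This quantity was studied by Finamore and Pearlman [9]. For a bounded real source under squared error, Proposition 2.1 gives $R_M(l)=R(l)$ for all large $M$.

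*Theorem 4.2:* Let $L$ be elliptic. Suppose $W$ has a bounded density with bounded support and is smooth on some open set $U$. There is an $l_0>0$ such that, for each $l\in(0,l_0)$, there are positive constants $c,C$ with

$$c\,M^{-2-2r/d}\le R_M(l)-R(l)\le C\,M^{-2-2r/d}$$

for all sufficiently large $M$.

*Proof:* The exponent equals $-2a/d$. By Theorem 3.1, we can choose $l_0$ so that, for $l<l_0$, every solution at the corresponding $\lambda$ has a positive continuous density on some ball in $U$. Fix such an $l$, with its $\lambda$ and $m$. For a probability measure $\nu$, let

$$\Lambda_\nu(t)=-\int\log\Big(\int e^{-tL(\theta-x)}\nu(dx)\Big)W(d\theta).$$

By (2.3), $R(l)=\Lambda_m(\lambda)-\lambda l$ and $\Lambda_m'(\lambda)=l$.

*Step 1: The lower bound.* Suppose that, along a sequence $M\to\infty$, there are channels with at most $M$ outputs, distortion at most $l$, and mutual information $I_M=R(l)+o(M^{-2a/d})$. Let $\nu_M$ be their output laws, and put $Z_M=k_\sigma*\nu_M$.

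The variational formula for relative entropy gives $I_M+\lambda l\ge\Lambda_{\nu_M}(\lambda)$. Also, $\int(Z_M/Z)\,dW=\int(1-g)\,d\nu_M\le1$. So, with $\Phi(y)=y-1-\log y$,

$$I_M-R(l)\ge\int\log\frac Z{Z_M}\,dW\ge\int\Phi(Z_M/Z)\,dW. \tag{4.3}$$

Pass to a vague limit $\nu$ of the $\nu_M$. By (4.3) and Fatou's lemma, $k_\sigma*\nu=Z$ on the support of $W$. Hence $\int(1-g)\,d\nu=1$, so $\nu$ is a probability measure and a solution at $\lambda$. For the rest of this step we may replace $m$ by $\nu$, without changing (4.3).

Choose a closed cube $D\subset U$ on which $m$ has a density bounded away from zero. Let $D'\subset U$ be a compact neighborhood of $D$. On $D'$ the ratios $Z_M/Z$ are uniformly bounded, so (4.3) gives

$$\|Z-Z_M\|_{L^2(D')}=o(M^{-a/d}).$$

Divide $D$ into $n^d$ equal cubes, where $2M\le n^d\le CM$. At least half of them have no atom of $\nu_M$ in their interior. Place a rescaled copy of a fixed smooth nonnegative bump of height one inside each of these, and let $u$ be the sum. Then $\int u\,d(m-\nu_M)\ge c$. Interpolation between integer Sobolev norms gives $\|u\|_{H^a}\le Cn^a$.

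Apply Lemma 2.2 to the loss $\lambda L$, with $\delta$ so small that $D+B_\delta\subset D'$. By (2.5),

$$c\le\int(\tilde A*u)(Z-Z_M)+\int u\;s*(m-\nu_M)\le Cn^a\,o(M^{-a/d})+o(1).$$

The right side tends to zero, a contradiction.

*Step 2: Discretizing $m$.* Return to the original solution $m$. Its support is compact, because $g\to1$ at infinity. Enclose it in a half-open cube, and put $b=a/d-1/2>0$.

We use two results of Birman and Solomyak [5]. First, for every $N$, the cube has a partition into at most $N$ half-open subcubes $D$ with $|D|^bm(D)\le CN^{-1-b}$. Second, on any cube $D$, a function $u\in H^a$ is uniformly within $C|D|^b|u|_D$ of a polynomial of degree at most $a$. Here $|u|_D$ is the Sobolev–Slobodeckij seminorm of order $a$ on $D$, and $\sum_D|u|_D^2\le C\|u\|_{H^a}^2$ for disjoint cubes.

On each $D$, replace $m$ by a positive measure with a bounded number of atoms in $D\cap\operatorname{supp}m$ and the same moments of degree at most $a$. This is possible by Tchakaloff's theorem [2]. Taking $N$ proportional to $M$, we obtain a probability measure $\nu_M$ with at most $M$ atoms. By the Cauchy–Schwarz inequality,

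$$\Big|\int u\,d(m-\nu_M)\Big|\le CN^{-1-b}N^{1/2}\|u\|_{H^a}.$$

That is, $\|m-\nu_M\|_{H^{-a}}\le CM^{-a/d}$. In particular $\nu_M\to m$ weakly, and Lemma 2.2 i) gives

$$\|k_\sigma*(m-\nu_M)\|_2+\|(Lk_\sigma)*(m-\nu_M)\|_2\le CM^{-a/d}. \tag{4.4}$$

*Step 3: The upper bound.* The functions $Z_M=k_\sigma*\nu_M$ converge to $Z$ uniformly on the support of $W$, where $Z$ is bounded away from zero. Since $g$ vanishes at the atoms of $\nu_M$, we have $\int(Z_M/Z)\,dW=1$. Using (4.4) and the bound on the source density, we get

$$\Lambda_{\nu_M}(\lambda)-\Lambda_m(\lambda)=\int\Phi(Z_M/Z)\,dW=O(M^{-2a/d})$$

and

$$\Lambda'_{\nu_M}(\lambda)=\int\frac{(Lk_\sigma)*\nu_M}{Z_M}\,dW=l+O(M^{-a/d}).$$

Now $\Lambda_m''(\lambda)=-E\operatorname{Var}(L(\Theta-X)\mid\Theta)<0$, because the support of $m$ contains a ball. Also $\Lambda''_{\nu_M}\to\Lambda''_m$ uniformly near $\lambda$. So for large $M$ there is a $t_M=\lambda+O(M^{-a/d})$ with $\Lambda'_{\nu_M}(t_M)=l$.

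The channel proportional to $e^{-t_ML(\theta-x)}\nu_M(dx)$ has distortion $l$. Its mutual information is at most its mean relative entropy from $\nu_M$, which is $\Lambda_{\nu_M}(t_M)-t_Ml$. By concavity of $\Lambda_{\nu_M}$, this is at most

$$\Lambda_{\nu_M}(\lambda)-\lambda l+\big(\Lambda'_{\nu_M}(\lambda)-l\big)(t_M-\lambda)=R(l)+O(M^{-2a/d}).\qquad\square$$

## V. Discussion

Under squared error, failure of the Shannon lower bound anywhere on the line makes the output discrete everywhere. An analytic slack function cannot vanish on an interval without vanishing identically. Under an elliptic loss the question becomes local. At low distortion, a smooth part of the source produces a continuous part of the output, whatever boundaries, atoms, or light tails lie elsewhere. For bounded smooth sources and the losses $|z|^r$, the even exponents are exactly the exceptions.

For likelihood selection, Theorem 3.2 gives conditions under which the premise of [17] and its pointwise limit are correct on the smooth part of the prior. With such a prior and $|z|^r$ for $r<2$, every observation in a given compact subset of $U$ is a possible outcome of the MIL once the risk bound is small. For parameter values in that subset, the MIL is also close in total variation to the location family generated by the loss. With squared error and a bounded real prior, both statements fail at every risk bound.

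For data compression, Theorem 4.2 shows that methods built on finitely many reproduction points, such as the mapping approach of [14], cannot be exact at low distortion for the sources and losses it covers. It also gives the best order of accuracy they can reach.

There is a parallel in the study of interaction energies. Carrillo, Delgadino, and Mellet [7] used obstacle problems to prove regularity of minimizers when the potential is sufficiently singular at the origin. The operators there have order at most two. Here the kernel acts twice, once in $Z$ and once in $g$, which is why the order is $2(d+r)$ and why we use energy estimates.

Several questions remain. Our distortion thresholds come from compactness and are not explicit. When $\hat k$ has zeros, the proof allows the output density to oscillate on the scale $\sigma$, and we do not claim that it converges to $w$. We have not treated the borderline smoothness $\beta=d+r$, nonhomogeneous losses, or multivariate losses that are neither elliptic nor polynomial. Finally, we have not described the singular part that can persist near the edge of a source. For absolute error and the sources of [16] it consists of two atoms. Its structure for other exponents is open.
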